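# Optimal and Admissible Improvements of Linear Estimators in Normal Regression Problems With Unknown Variance

Claude

*Autonomous unpublished manuscript*

A fixed linear estimator of a normal mean vector is studied under an arbitrary positive definite quadratic loss. The covariance matrix is known up to a scale factor, and no independent estimate of that factor is available. An estimator is constructed that reduces the risk by the best possible uniform factor and is admissible among all estimators. It retains this factor, to any prescribed accuracy, under every error distribution with the same first two moments. The construction also determines which linear estimators are admissible in this normal model: apart from the observation vector itself, none that reproduces a space of dimension three or more is. For local linear regression on an equally spaced design, with the rectangular or Epanechnikov kernel, an admissible dominating estimator gains asymptotically more than 20% at each fixed smooth nonlinear regression function and its optimal bandwidth.

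KEY WORDS: Admissibility; Generalized Bayes estimators; Linear smoothers; Stein effect; Unknown variance.

## 1. INTRODUCTION

Let $Y=(y_1,\dots,y_n)'$ have mean $\theta\in\mathbb R^n$ and covariance matrix $\sigma^2\Sigma$, with $\Sigma>0$ known and $\sigma>0$ unknown. An estimator $\delta$ is judged by its risk
$$R(\delta)=E\|\delta(Y)-\theta\|_D^2,\qquad \|z\|_D^2=z'Dz,$$
where $D>0$ is given. Take $\Sigma=I$ for the moment. Whatever $D$ is, $MY$ is admissible among linear estimators exactly when $M$ is symmetric and $0\le M\le I$ (Cohen 1966; Rao 1976).

When this condition fails, Zhao (1999, theorems 1–3) constructed better linear estimators and applied them to kernel regression. Those estimators may themselves be inadmissible, even among linear estimators, and their gain need not be the largest possible. Eldar (2006) used convex optimization to obtain dominating estimators that are admissible among linear estimators.

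This article carries the improvement to the point where no estimator, linear or not, can continue it. For every $M$ and $D$ I construct an estimator $\delta^*$ such that, under normality,
$$R(\delta^*)\le\rho^*R(MY)\qquad\text{for all }\theta,\sigma .$$
No estimator achieves a smaller constant than $\rho^*$, and $\delta^*$ is admissible among all estimators. In every case covered by Zhao's theorems $\rho^*<1$, and $\delta^*$ can then be chosen to dominate $MY$ under her moment assumptions alone.

The construction has a linear step and a nonlinear step. The linear step is a convex program in the spirit of Eldar (2006). Its optimality is proved with a least favorable normal prior, a device that Basar and Mintz (1973) used for a closely related loss.

The main difficulty lies in the nonlinear step. For normal $Y$, known $\sigma$, and $D=I$, Cohen (1966) proved that $MY$ is admissible among all estimators if and only if $M$ is symmetric, $0\le M\le I$, and at most two eigenvalues equal 1. For $M=I$, admissible dominating estimators were given by Berger (1976) when $\sigma$ is known and $D$ is arbitrary. Strawderman (1973) and Maruyama and Strawderman (2021, 2023) gave such estimators when an independent $\sigma^2\chi^2$ variable is observed.

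In nonparametric regression without replication there is no such variable, because the residuals contain an unknown bias of arbitrary size. Indeed, the usual Stein rule ceases to dominate least squares when regressors are omitted (Mittelhammer 1984; see also Namba 2002). I show that domination is restored if a suitable transform of the residual vector is added back whenever the fit is shrunk. Moreover, this can be done by an admissible generalized Bayes rule, for every $D$. To my knowledge, both this result and the resulting classification of admissible linear estimators are new.

Section 2 contains the general theory, and Section 3 applies it to smoothers. Section 4 strengthens Zhao's asymptotic comparison for two kernel estimators. Section 5 gives two examples. Throughout, $M$ does not depend on $Y$.

## 2. AN OPTIMAL ADMISSIBLE IMPROVEMENT IN MULTIVARIATE MEAN PROBLEMS

Assume that $\Sigma=I$; Remark 1 removes this restriction. Unless qualified, *admissible* means admissible among all estimators in the model $Y\sim N(\theta,\sigma^2I)$, $\theta\in\mathbb R^n$, $\sigma>0$. Inequalities between symmetric matrices refer to the positive semidefinite order, and $|\cdot|$ is the Euclidean norm.

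A linear estimator has risk $R(MY)=\sigma^2v(M)+\theta'W(M)\theta$, where
$$v(M)=\operatorname{tr}(M'DM),\qquad W(M)=(I-M)'D(I-M).$$
The linear step is to minimize $\rho\ge0$ over all pairs $(\rho,G)$ such that
$$v(G)\le\rho\,v(M),\qquad W(G)\le\rho\,W(M). \tag{1}$$
By Schur complements this is a semidefinite program. Corollary 2 solves it explicitly for $D=I$.

**Theorem 1.** Let $M$ be any $n\times n$ matrix and let $D>0$. Problem (1) has a unique solution $(\rho^*,G)$. The matrix $G$ is symmetric, $0\le G\le I$, and $0<\rho^*\le1$. Also, $\rho^*=1$ if and only if $M$ is symmetric with $0\le M\le I$, and then $G=M$.

Let $k$ be the multiplicity of the eigenvalue 1 of $G$. Put $\delta^*=GY$ if $k\le2$ or $k=n$, and define $\delta^*$ by (8) otherwise.

(a) For normal $Y$, $R(\delta^*)\le\rho^*R(MY)$ for all $\theta,\sigma$. The inequality is everywhere strict if $3\le k<n$.

(b) For normal $Y$ and $\rho<\rho^*$, no estimator $\delta$ satisfies $R(\delta)\le\rho R(MY)$ for all $\theta$, even at a single known value of $\sigma$.

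(c) The estimator $\delta^*$ is admissible.

(d) Given $\epsilon>0$, the constant $\tau$ in (8) can be chosen so that, in addition, $R(\delta^*)\le(1+\epsilon)\rho^*R(MY)$ for all $\theta,\sigma$ and every distribution of $Y$ with mean $\theta$ and covariance $\sigma^2I$.

To describe the nonlinear step, let $G$ be symmetric with $0\le G\le I$ and $3\le k<n$. Put
$$A=I-G,\quad m=n-k,\quad c_0=\frac{k-2}{m+2},\quad c=\frac34c_0,\quad b=\frac k2-\frac9{10},\quad p=\frac n2+1 .$$
Let $P_0$ be the orthogonal projection onto $\ker G$. Let $(V\ \,U)$ be an orthogonal matrix in which the $k$ columns of $V$ span $\ker A$.

The matrix $H=(U'AU)(U'DU)$ is a product of positive definite matrices, so its eigenvalues are positive. For $\kappa\ge0$, the Lyapunov equation $HX+XH'=2U'(cA+\kappa P_0)U$ therefore has the symmetric solution
$$X=2\int_0^\infty e^{-sH}U'(cA+\kappa P_0)Ue^{-sH'}\,ds .$$
Define
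$$Q=D^{-1}V(V'D^{-1}V)^{-1}V'D^{-1}-UXU',\qquad L=DQ+\kappa P_0 . \tag{2}$$
Fix $\kappa$ so that the quadratic form $Q$ is negative definite on $\ker G$. If $G$ is nonsingular, take $\kappa=0$. If $D=I$, one may again take $\kappa=0$, and then $Q=VV'-cUU'$.

Next put $J=I-2P_0$, $\alpha=1/(5\sqrt{1+\kappa})$, and $\epsilon_0=1/\{20(n+2)\}$. Fix $\tau>0$ such that
$$A+2\tau Q>0,\qquad G-\tau Q>0, \tag{3}$$
$$QDQ\le\tfrac{21}{20}Q+\tfrac{\epsilon_0}{\tau}A, \tag{4}$$
$$\tfrac12(QL+L'Q)\le\tfrac{21}{20}Q+\tfrac{\epsilon_0}{\tau}A, \tag{5}$$
$$A+\tau JQJ\le e^{\alpha/(n+2)}(A+\tau Q). \tag{6}$$
Lemma 1 shows that every sufficiently large $\kappa$, followed by every sufficiently small $\tau$, will do.

Finally, write $q=y'Ay$ and $r=y'Qy$. Set $\psi(y)=0$ if $q=0$, and otherwise
$$\psi(y)=\frac{\int_0^\tau t^{b}(q+tr)^{-p}\,dt}{\int_0^\tau t^{b-1}(q+tr)^{-p}\,dt}. \tag{7}$$
These integrals are finite because (3) gives $q+tr\ge q/2$ for $0\le t\le\tau$. The estimator is
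$$\delta^*(Y)=GY-\psi(Y)\,QY. \tag{8}$$

**Theorem 2.** Let $G$ be symmetric with $0\le G\le I$ and $3\le k<n$, and let $Y$ be normal. Then the estimator (8) satisfies $R(\delta^*)<R(GY)$ for all $\theta,\sigma$, and it is admissible.

Two lemmas precede the proofs. The letter $C$ denotes positive constants that may depend on $G$, $D$, $\kappa$, and $\tau$, and may change from line to line.

**Lemma 1.** The foregoing choices of $\kappa$ and $\tau$ are possible. Furthermore,
$$AL+L'A=-2cA,\qquad \operatorname{tr}L=k-cm. \tag{9}$$

*Proof.*

1. Let $0\ne y\in\ker G$, so that $UU'y=P_0y=y$. The form $y'Qy$ is affine in $\kappa$, with slope $-2\int_0^\infty|P_0Ue^{-sH'}U'y|^2ds$. The integrand equals $|y|^2$ at $s=0$, so the slope is a negative definite form on $\ker G$. Hence $Q$ is negative definite there for large $\kappa$.

2. From (2), $DQV=LV=V$ and $ADQ=-UHXU'$. The Lyapunov equation gives $ADQ+QDA=-2cA-2\kappa P_0$. Since $AP_0=P_0$, the first part of (9) follows. Thus
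$$(U'AU)(U'LU)+(U'LU)'(U'AU)=-2c\,U'AU .$$
Multiplying by $(U'AU)^{-1}$ and taking traces gives $\operatorname{tr}(U'LU)=-cm$. Together with $V'LV=I_k$, this proves the second part.

3. If $E\ge0$ and the symmetric matrix $F$ is positive definite on $\ker E$, then $E+\tau F>0$ for all small $\tau>0$, by a Schur complement. For $0\ne y\in\ker A$ one has $DQy=Ly=Jy=y$, and so
$$y'QDQy=y'QLy=y'JQJy=y'Qy=y'D^{-1}y>0 .$$
Each of (3)–(6) can therefore be put in the form just described, with $E$ a positive multiple of $A$ or, by step 1, with $E=G$. ∎

**Lemma 2.** Regard $\psi$ as a function of $(q,r)$, and put $\chi=-\partial\psi/\partial r$. For $q>0$,
$$0<\psi\le\tau,\qquad r\psi\le\tfrac97c_0q,\qquad r\chi\le\psi,\qquad 0\le q\chi\le(n+2)\tau\psi. \tag{10}$$
Also, $\psi(Jy)\le e^\alpha\psi(y)$, and the map $y\mapsto\psi(y)Ly$ is Lipschitz on $\mathbb R^n$.

*Proof.*

1. The number $\psi$ is the mean of a variable $T$ with density proportional to $t^{b-1}(q+tr)^{-p}$ on $(0,\tau)$. Hence $0<\psi\le\tau$, and differentiation gives
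$$\chi=p\operatorname{cov}\{T,\;T/(q+Tr)\}.$$
This is nonnegative because $t/(q+tr)$ increases in $t$. It is at most $pE\{T^2/(q+Tr)\}\le2p\tau\psi/q$.

2. The two middle inequalities in (10) are now trivial for $r\le0$. For $r>0$, $r\psi/q$ is the mean of the density proportional to $s^{b-1}(1+s)^{-p}$ on $(0,\tau r/q)$. This mean increases with $r$, which gives $r\chi\le\psi$. Its limit as $r\to\infty$ is
$$\frac b{p-b-1}=\frac{k-9/5}{m+9/5}\le\frac65\cdot\frac{15}{14}\,c_0=\frac97c_0,$$
where $k\ge3$ and $m\ge1$ have been used.

3. By convexity, (6) holds with $\tau$ replaced by any $t\in[0,\tau]$. Since $JAJ=A$ and $J^2=I$, replacing $y$ by $Jy$ changes $q+tr$ by a factor between $e^{-\alpha/(2p)}$ and $e^{\alpha/(2p)}$. Hence $\psi(Jy)\le e^\alpha\psi(y)$.

4. The function $\psi$ is homogeneous of degree 0 in $(q,r)$, so
$$\nabla\psi(y)=2\chi\{(r/q)Ay-Qy\}. \tag{11}$$
By (3), $|y|^2\le C(q+\tau r)$ and $r\ge-q/(2\tau)$. Thus (10) gives
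$$\psi^2|y|^2\le Cq,\qquad \chi|y|^2\le C,\qquad \chi|r|\le C\psi .$$
Since $|Ay|\le\sqrt q$, it follows that $|y|\,|\nabla\psi|\le C$. The map $\psi(y)Ly$ is therefore continuous everywhere and has a bounded derivative off the proper subspace $\ker A$. Hence it is Lipschitz. ∎

*Proof of Theorem 2.* Write $u=y'QDQy$. Steps 1–3 prove domination, and steps 4–7 prove admissibility.

1. Since $DQ=L-\kappa P_0$, $P_0G=0$, and $y'ALy=-cq$,
$$(DQy)'(Gy-\theta)=(Ly)'(y-\theta)+cq+\kappa\,\theta'P_0y .$$
Stein's (1981) identity states that $E\{(Y-\theta)'F(Y)\}=\sigma^2E\operatorname{div}F(Y)$ for Lipschitz $F$. It yields
$$R(\delta^*)-R(GY)=E\{\psi(\psi u-2cq)\}-2\sigma^2E\operatorname{div}(\psi LY)-2\kappa E(\psi\,\theta'P_0Y). \tag{12}$$
No estimate of $\sigma^2$ will be needed, because the first two terms are negative separately.

2. By (4), (10), and $\epsilon_0\le c_0/20$,
$$\psi u\le\left(\tfrac{27}{20}c_0+\epsilon_0\right)q\le\tfrac75c_0q. \tag{13}$$
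The first term of (12) is therefore at most $-c_0E(\psi q)/10$. By (9), (11), (5), and (10), for $q>0$,
$$\begin{aligned}
\operatorname{div}(\psi Ly)&=(k-cm)\psi-2\chi(cr+y'QLy)\\
&\ge\left\{k-cm-2\left(c+\tfrac{21}{20}+\tfrac1{20}\right)\right\}\psi\\
&=\left(\tfrac{k-2}4-\tfrac15\right)\psi\ \ge\ \tfrac1{20}\psi .
\end{aligned}$$
The second term of (12) is thus at most $-\sigma^2E\psi/10$.

3. Put $s=\theta'P_0y$, and let $f$ be the density of $Y$. The reflection $J$ changes the sign of $s$, and $f(Jy)=e^{-2s/\sigma^2}f(y)$. By Lemma 2,
$$E(\psi s)\ge\int_{s>0}s\left(1-e^{\alpha-2s/\sigma^2}\right)\psi f\,dy\ge-\tfrac12\sigma^2\alpha(e^\alpha-1)E\psi,$$
because the integrand is negative only when $s<\alpha\sigma^2/2$. Now $\kappa\alpha(e^\alpha-1)\le2\kappa\alpha^2\le2/25$, so the third term of (12) is at most $2\sigma^2E\psi/25$. Altogether,
$$R(\delta^*)-R(GY)\le-\frac{c_0}{10}E(\psi q)-\frac{\sigma^2}{50}E\psi<0 .$$

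4. Admissibility is proved by the method of Blyth (1951). The prior is a matrix analog of those of Maruyama and Strawderman (2023). The use of two posterior draws in step 5 follows Eaton (1992).

Put $A_t=A+tQ$. By (3), for $0<t\le\tau$,
$$\tfrac12A+(t/C)I\le A_t<I. \tag{14}$$
In particular $\det A_t\ge t^k/C$, so
$$\pi(t):=t^{b-1}(\det A_t)^{-1/2}\le Ct^{-19/10}. \tag{15}$$
Let $\eta=\sigma^{-2}$. Give $(\eta,t)$ the improper prior $\pi(t)\,d\eta\,dt$ on $(0,\infty)\times(0,\tau]$, and let
$$\theta\mid\eta,t\sim N\{0,\eta^{-1}(A_t^{-1}-I)\}.$$
Then $Y\mid\eta,t\sim N\{0,(\eta A_t)^{-1}\}$ and $E(\theta\mid y,\eta,t)=Gy-tQy$. The joint density of $(y,\eta,t)$ is a constant times
$$\eta^{n/2}t^{b-1}\exp\{-\eta(q+tr)/2\}.$$
For $q>0$, its marginal $\mu(y)$ is finite and positive. Under the posterior, $t$ has density proportional to $t^{b-1}(q+tr)^{-p}$, and $\eta\,y'A_ty$ is $\chi^2_{n+2}$ given $t$. Thus $\psi(y)=E(t\mid y)$, and $\delta^*$ is the posterior mean of $\theta$.

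5. For $\ell\ge2$ and $0<\xi\le\tau/2$, put
$$g(\eta,t)=F_\ell(\log\eta)\,1\{t\ge\xi\},\qquad F_\ell(s)=(1-|s|/\ell)_+ .$$
Multiplying the prior by $g^2$ makes it finite. Let $\bar R_g$ be the corresponding integrated risk. Then $\bar R_g(\delta^*)<\infty$, because $|\delta^*(y)|\le C|y|$. The Bayes rule $\delta_g$ is (8) with $\psi$ replaced by $E(tg^2\mid y)/E(g^2\mid y)$. Hence
$$\Delta_g:=\bar R_g(\delta^*)-\bar R_g(\delta_g)=\int u\,\frac{\operatorname{cov}(t,g^2\mid y)^2}{E(g^2\mid y)}\,\mu(y)\,dy .$$
Let $(\tilde\eta,\tilde t)$ be a second, independent draw from the posterior, and let $\tilde g=g(\tilde\eta,\tilde t)$. Then
$$\operatorname{cov}(t,g^2\mid y)=\tfrac12E\{(t-\tilde t)(g-\tilde g)(g+\tilde g)\mid y\}.$$
The Cauchy–Schwarz inequality, the bound $(t-\tilde t)^2\le t^2+\tilde t^2$, and symmetry give
$$\operatorname{cov}(t,g^2\mid y)^2\le2E(g^2\mid y)\,E\{t^2(g-\tilde g)^2\mid y\}.$$
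Put $S=\eta Y'A_tY$, which is $\chi^2_n$ given $(\eta,t)$. By (14), $tu\le CS/\eta$. Reversing the order of integration therefore gives
$$\Delta_g\le C\int_0^\tau t\pi(t)\int_0^\infty E_{\eta,t}\{S(g-\tilde g)^2\}\,\frac{d\eta}{\eta}\,dt. \tag{16}$$
Under $E_{\eta,t}$, $Y$ is drawn given $(\eta,t)$, and then $(\tilde\eta,\tilde t)$ is drawn from the posterior given $Y$.

6. Let $Z=\log(\tilde\eta/\eta)$. By scaling, the law of $(S,\tilde t,Z)$ given $(\eta,t)$ does not depend on $\eta$, so take $\eta=1$. Then $Z=\log\tilde S-\log(Y'A_{\tilde t}Y)$, with $\tilde S\sim\chi^2_{n+2}$. Let $z$ be a unit eigenvector of $A$ with eigenvalue $a>0$. By (14),
$$a(z'Y)^2/2\le Y'A_{\tilde t}Y\le|Y|^2\le CS/t,$$
and $z'Y$ is centered normal with variance at least 1. Logarithms of chi-squared variables have moments of all orders. Hence $E_{1,t}Z^4\le C(1+|\log t|)^4$, and so
$$E_{1,t}(SZ^2)\le C(1+|\log t|)^2. \tag{17}$$

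In (16), substitute $s=\log\eta$ and let $\xi\to0$ with $\ell$ fixed. Dominated convergence applies, because $(g-\tilde g)^2\le F_\ell(s)^2+F_\ell(s+Z)^2$ and $\int_0^\tau t\pi(t)\,dt<\infty$. Moreover,
$$\int\{F_\ell(s+Z)-F_\ell(s)\}^2ds\le Z^2\int(F_\ell')^2=2Z^2/\ell .$$
With (15) and (17), this gives
$$\limsup_{\xi\to0}\Delta_g\le\frac C\ell\int_0^\tau t^{-9/10}(1+|\log t|)^2dt .$$
The integral is finite and $C$ does not depend on $\ell$. Therefore $\inf_{\ell,\xi}\Delta_g=0$.

7. Suppose that $R(\delta)\le R(\delta^*)$ everywhere. Then
$$\bar R_g(\delta_g)\le\bar R_g\!\left(\frac{\delta+\delta^*}2\right)\le\bar R_g(\delta^*)-\frac14\int\|\delta-\delta^*\|_D^2\,E(g^2\mid y)\,\mu(y)\,dy .$$
Every $g$ in step 5 is at least $1/2$ on the set $\Gamma=\{|\log\eta|\le1,\ t\ge\tau/2\}$. Thus
$$\int\|\delta-\delta^*\|_D^2\Pr(\Gamma\mid y)\,\mu(y)\,dy\le16\inf_{\ell,\xi}\Delta_g=0 .$$
Since $\Pr(\Gamma\mid y)\mu(y)>0$ whenever $q>0$, it follows that $\delta=\delta^*$ almost everywhere. ∎

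*Proof of Theorem 1.*

1. The pair $(1,M)$ is feasible in (1), and the sublevel sets of $v$ are compact. So a minimum $\rho^*\le1$ is attained. It is positive, because $\rho=0$ would force both $G=0$ and $G=I$.

The function $v$ is strictly convex and $W$ is matrix convex. If two different matrices were optimal, their midpoint $\bar G$ would satisfy $v(\bar G)<\rho^*v(M)$ and $W(\bar G)\le\rho^*W(M)$. For small $s>0$, the matrix $\bar G+s(I-\bar G)$ would then be feasible with $\rho=(1-s)^2\rho^*$, a contradiction. Thus $G$ is unique.

Any linear estimator at least as good as $GY$ also solves (1). Hence $GY$ is admissible among linear estimators, and the Cohen–Rao criterion quoted in Section 1 shows that $G$ is symmetric with $0\le G\le I$. If $\rho^*=1$, uniqueness gives $G=M$. If $\rho^*<1$, then $GY$ dominates $MY$, so $M$ fails that criterion.

2. By (1), $R(GY)\le\rho^*R(MY)$ for every distribution with the given moments. Part (a) follows from this and Theorem 2.

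3. For (b), rescale so that $\sigma=1$, and let $0\le\rho<\rho^*$. Consider the set of pairs $(s,T)$, with $T$ symmetric, such that $s\ge v(G_1)$ and $T\ge W(G_1)$ for some matrix $G_1$. This set is closed and convex, and it omits $(\rho v(M),\rho W(M))$. Strict separation gives a number $a$ and a symmetric $\Lambda$ with
$$\rho\{a\,v(M)+\operatorname{tr}\Lambda W(M)\}<\inf_{G_1}\{a\,v(G_1)+\operatorname{tr}\Lambda W(G_1)\}.$$
Here $a\ge0$ and $\Lambda\ge0$, because the set is closed under increasing $s$ and $T$. Taking $G_1=I$ rules out $a=0$, so normalize to $a=1$.

Under the prior $N(0,\Lambda)$, the left side is the average of $\rho R(MY)$. The right side is the Bayes risk among all estimators, since the posterior mean is linear. This proves (b).

4. Theorem 2 gives (c) when $3\le k<n$. In the other two cases, suppose that $GY+\zeta(Y)$ is at least as good as $GY$.

Let $k\le2$. A standard change of loss (see Rao 1976) applies. Fix $\sigma=1$, and take $s>0$ with $sD<I$. Under unweighted squared error, the risk of $GY+sD\zeta$ minus that of $GY$ is
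$$2sE\{\zeta'D(GY-\theta)\}+s^2E(\zeta'D^2\zeta)\le-sE\{\zeta'(D-sD^2)\zeta\}.$$
Cohen's theorem for known $\sigma$, quoted in Section 1, forces $\zeta=0$ almost everywhere.

Let $k=n$, so that $G=I$. The triangle inequality gives $E\|\zeta\|_D^2\le4\sigma^2\operatorname{tr}D$ for all $\theta,\sigma$. Integrate over $\theta$ in an open ball $O$ and let $\sigma\to0$. Fatou's lemma yields $\int_O\|\zeta(y)\|_D^2\,dy=0$, so again $\zeta=0$ almost everywhere.

5. In (d), only the case $3\le k<n$ needs proof. By (13),
$$\|\delta^*(y)-Gy\|_D^2=\psi^2u\le\tfrac75c_0\tau q .$$
Now $v(G)>0$, and $W(G)=ADA$ has the same null space as $A$. Hence
$$Eq=\sigma^2\operatorname{tr}A+\theta'A\theta\le C_0R(GY),$$
where $C_0$ depends only on $G$ and $D$. By Minkowski's inequality,
$$R(\delta^*)\le\left\{1+(7c_0C_0\tau/5)^{1/2}\right\}^2R(GY).$$
It remains to take $\tau$ small. ∎

Parts (a) and (c) immediately give the unknown-variance counterpart of Cohen's theorem.

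**Corollary 1.** For any $D>0$, $MY$ is admissible if and only if either $M=I$, or $M$ is symmetric, $0\le M\le I$, and at most two eigenvalues of $M$ equal 1.

For a symmetric matrix, the subscript $+$ means that negative eigenvalues are replaced by 0.

**Corollary 2.** Let $D=I$ and $M\ne0$. Let $B=\{(I-M)'(I-M)\}^{1/2}$ have eigenvalues $\beta_1,\dots,\beta_n$. Then $\rho^*=\gamma^2$ and $G=(I-\gamma B)_+$, where $\gamma$ is the unique positive root of
$$\sum_i(1-\gamma\beta_i)_+^2=\gamma^2\operatorname{tr}(M'M). \tag{18}$$

*Proof.* Let $z_1,\dots,z_n$ be orthonormal eigenvectors of $B$, and let $\gamma>0$ be arbitrary. If $W(G_1)\le\gamma^2B^2$, then $|z_i-G_1z_i|\le\gamma\beta_i$, and therefore
$$v(G_1)=\sum_i|G_1z_i|^2\ge\sum_i(1-\gamma\beta_i)_+^2. \tag{19}$$
The matrix $(I-\gamma B)_+$ satisfies the same constraint and attains equality. So $\rho=\gamma^2$ is feasible in (1) exactly when the left side of (18) does not exceed the right side. Their difference is continuous and strictly decreasing in $\gamma$, from $n$ to $-\infty$. ∎

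*Remark 1.* For general $\Sigma>0$, replace $Y$, $M$, and $D$ by $\Sigma^{-1/2}Y$, $\Sigma^{-1/2}M\Sigma^{1/2}$, and $\Sigma^{1/2}D\Sigma^{1/2}$. Then multiply the resulting estimator by $\Sigma^{1/2}$. Parts (a)–(d) carry over, and in Corollary 1 symmetry is required of $M\Sigma$, with the eigenvalues of $M$ in $[0,1]$.

*Remark 2.* The constants in (3)–(6) have not been optimized, and the gain of (8) over $GY$ may be small. Example 2 shows that the same mechanism can give a large gain.

## 3. APPLICATIONS TO NONPARAMETRIC SMOOTHERS

Let $y_i=f(x_i)+\varepsilon_i$, with fixed design points and independent $N(0,\sigma^2)$ errors. No restriction is placed on $\theta=(f(x_1),\dots,f(x_n))'$. Theorem 1 applies to every linear smoother with fixed tuning constants. These include the Nadaraya–Watson, Gasser–Müller, and local linear estimators treated by Zhao (1999).

For many smoothers the nonlinear step cannot be avoided. Say that $M$ *reproduces* a subspace if $M\theta=\theta$ on that subspace.

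**Theorem 3.** Suppose that $M$ reproduces a subspace $\mathcal S$ of dimension at least 3, and that $v(M)<\operatorname{tr}D$, so that smoothing reduces the total variance. Then every linear estimator at least as good as $MY$ is inadmissible. The admissible estimator $\delta^*$ satisfies $R(\delta^*)<\rho^*R(MY)$ everywhere, and $\delta^*(y)=y$ for $y\in\mathcal S$.

*Proof.* Let $M_1Y$ be at least as good as $MY$. Then $W(M_1)\le W(M)$, so $M_1$ reproduces $\mathcal S$. Also $v(M_1)\le v(M)<v(I)$, so $M_1\ne I$. By Corollary 1, $M_1Y$ is inadmissible. Taking $M_1=G$ shows that $3\le k<n$ and $\mathcal S\subset\ker A$. The remaining claims follow from Theorem 1(a) and (8). ∎

When the local fits are uniquely defined, the reproducing condition holds for local polynomials of degree at least two. It also holds for local linear regression on two or more covariates. Whenever these smoothers reduce the total variance, no repetition of Zhao's construction, and no other linear construction, can end at an admissible improvement.

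Corollary 1 also settles the case of penalized least squares, $M=(I+\Omega)^{-1}$ with $0\ne\Omega\ge0$. This estimator is admissible exactly when $\dim\ker\Omega\le2$. With at least four distinct design points, the cubic smoothing spline is therefore admissible and the quintic smoothing spline is not. Neither is the usual thin-plate spline on a noncollinear planar design. The last two cannot be improved by any linear estimator, but (8) improves them at every $(\theta,\sigma)$.

## 4. ASYMPTOTIC GAINS

Zhao (1999, theorem 5) obtained maximal asymptotic gains of 58.6% for the rectangular kernel and 29.2% for the Epanechnikov kernel. They occur along rapidly oscillating sequences of regression functions. The next result raises the maximal gain to 100% and also removes the leading bias at every fixed smooth function. The idea is to save variance by discarding negative eigenvalues, as in Cline (1988) and Zhao (1999), and to spend a negligible part of the saving on a projection of the residuals.

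Let $x_i=i/n$ and $D=I$, and let $K$ be either of these two kernels. Put
$$\hat K(\omega)=\int K(x)\cos(\omega x)\,dx,\qquad \nu=\int\hat K_+^2\Big/\int\hat K^2 .$$
Both transforms take negative values, so $\nu<1$.

**Theorem 4.** Let $M_n$ be the Nadaraya–Watson or local linear matrix with bandwidth $h=h_n$, where $h\to0$ and $nh\to\infty$. Put $v_n=v(M_n)$. For normal errors, one can construct admissible estimators $\delta_n$ and numbers $e_n\to0$ with the following properties.

(a) For all $\theta,\sigma$, $R(\delta_n)\le(\nu+e_n)\sigma^2v_n+|(I-M_n)\theta|^2$. In particular, $\delta_n$ dominates $M_nY$ for large $n$.

(b) For each fixed $f$ with Hölder continuous second derivative on $[0,1]$, $R(\delta_n)\le(\nu+e_n)\sigma^2v_n+o(nh^4)$.

(c) For large $n$ and every $\sigma$, $\inf_\theta R(\delta_n)/R(M_nY)=0$.

*Proof.* Let $\|\cdot\|_F$ be the Frobenius norm. Put $G_n=(I-B_n)_+$, where $B_n=W(M_n)^{1/2}$.

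1. Let $T_n$ be the symmetric circulant matrix with weights $w_l=K\{l/(nh)\}/\sum_jK\{j/(nh)\}$. The rows of $M_n$ and $T_n$ agree when $h<x_i<1-h$. In either matrix, each of the other $O(nh)$ rows has $O(nh)$ nonzero entries, all of size $O\{1/(nh)\}$. For the local linear matrix this holds because the normalized local moment matrices are bounded below by one-sided ones, which have nonsingular limits. Hence $\|M_n-T_n\|_F=O(1)$.

2. The eigenvalues of $T_n$ are $\lambda_j=\sum_lw_l\cos(2\pi jl/n)\le1$, for $-n/2<j\le n/2$. So $I-T_n$ has singular values $1-\lambda_j$. By Mirsky (1960), the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. Thus
$$\|G_n\|_F=\Big\{\sum_j(\lambda_j)_+^2\Big\}^{1/2}+O(1),\qquad \sqrt{v_n}=\Big(\sum_j\lambda_j^2\Big)^{1/2}+O(1).$$
Let $\Phi_n$ equal $\lambda_j$ on $[2\pi jh,2\pi(j+1)h)$ for these $j$, and 0 elsewhere. Convergence of Riemann sums gives $\Phi_n\to\hat K$ pointwise. Parseval's identity gives
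$$\int\Phi_n^2=2\pi nh\sum_lw_l^2\to2\pi\int K^2=\int\hat K^2 .$$
Therefore $\Phi_n\to\hat K$ in $L^2$, and the positive parts converge as well. It follows that $hv_n\to\int K^2$ and $v(G_n)/v_n\to\nu$.

3. Divide $[0,1]$ into $d=\lceil1/\{h\log(1/h)\}\rceil$ equal intervals. Let $\mathcal S_n$ consist of the design values of functions that are quadratic on each interval, so that $\dim\mathcal S_n\le3d$. Let $\Pi_n$ be the orthogonal projection onto $(I-G_n)\mathcal S_n$, and define $M_n^\circ$ by
$$I-M_n^\circ=(I-\Pi_n)(I-G_n).$$
Then $W(M_n^\circ)\le(I-G_n)^2\le W(M_n)$. The matrix $I-M_n^\circ$ vanishes on $\mathcal S_n$ and has operator norm at most 1. Also,
$$\|M_n^\circ\|_F\le\|G_n\|_F+\sqrt{3d},\qquad d=o(v_n).$$
Let $\delta_n$ be the estimator of Theorem 1 for $M_n^\circ$. It is admissible and satisfies $R(\delta_n)\le R(M_n^\circ Y)$, which proves (a).

4. If $f''$ is Hölder continuous of order $a>0$, Taylor's theorem gives
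$$|(I-M_n^\circ)\theta|^2\le\operatorname{dist}(\theta,\mathcal S_n)^2=O(nd^{-4-2a})=o(nh^4).$$
This proves (b). For (c), take $f(x)=sx^2$ and let $s\to\infty$. The risk of $\delta_n$ is at most $\sigma^2v(M_n^\circ)$, whereas the bias of $M_nY$ at interior points is unbounded. ∎

For the local linear estimator and a function as in (b) with $f''\not\equiv0$, the standard expansion (Fan and Gijbels 1996) is
$$R(M_nY)\sim\frac{\sigma^2}{h}\int K^2+\frac{nh^4}4\Big(\int x^2K\Big)^2\int_0^1(f'')^2 .$$
At the bandwidth minimizing this expression, the variance is four-fifths of the total. Part (b) then gives a limiting gain of at least $1-4\nu/5$. Zhao computed $1-\nu\approx.067$ for the rectangular kernel and $.007$ for the Epanechnikov kernel, so the gains are about 25% and slightly over 20%.

No sequence of dominating linear estimators has a larger limiting gain there. Indeed, (19) with $\gamma=1$ shows that their variance is at least $\sigma^2v(G_n)$.

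## 5. EXAMPLES FOR FINITE *n*

In both examples $D=I$.

*Example 1.* Take three design points and average each observation with its neighbors. The rows of $M$ are $(\frac12,\frac12,0)$, $(\frac13,\frac13,\frac13)$, and $(0,\frac12,\frac12)$. Here $v(M)=4/3$, and $B$ has eigenvalues $0$, $1/2$, and $\sqrt{17/12}$. Equation (18) reduces to $13\gamma^2+12\gamma-24=0$, so $\rho^*\approx.948$.

Since $k=1$, the estimator $(I-\gamma B)_+Y$ is admissible. Its uniform gain of about 5.2% is the largest available to any estimator. The best uniform gain in the family $I-\gamma B$ of Zhao's theorem 1 is about 3.4%.

*Example 2.* Let $M$ be an orthogonal projection of rank $k$, as in series or regression spline estimation. Suppose that $m=n-k\ge1$ and $3\le k\le m+4$, so that $c_0\le1$. Here $\rho^*=1$, and no linear improvement exists. With $q=|Y-MY|^2$, a simple relative of (8) is
$$\delta=(1-\phi)MY+c_0\phi\,(Y-MY),\qquad \phi=\min\left\{1,\frac{c_0q}{|MY|^2}\right\}. \tag{20}$$
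The first term is the positive-part rule of James and Stein (1961). The second term protects it against an unknown residual bias.

For normal $Y$, the derivation of (12) applies with $\psi=\phi$, $c=c_0$, $\kappa=0$, and $Q=L=M-c_0(I-M)$. Now
$$\phi u=\phi(|MY|^2+c_0^2q)\le2c_0q .$$
Since $k-c_0m=2+2c_0$, one also has $\operatorname{div}(\phi Ly)=2(1+c_0)1\{\phi=1\}$ almost everywhere. Therefore
$$R(\delta)\le R(MY)-4(1+c_0)\sigma^2\Pr(\phi=1)<R(MY)$$
for every $\theta\in\mathbb R^n$ and every $\sigma$, however badly the fitted model is misspecified.

At $\theta=0$, the variables $|MY|^2/\sigma^2$ and $q/\sigma^2$ are independent $\chi^2_k$ and $\chi^2_m$. Hence
$$R(\delta)\le E\left\{\Big(1-\frac{c_0q}{|MY|^2}\Big)^2|MY|^2\right\}+c_0^2Eq=(2+2c_0+mc_0^2)\sigma^2 .$$
For $n=110$ and $k=12$ this bound is $3.18\sigma^2$, against $12\sigma^2$ for least squares, a gain of at least 73%. Unlike (8), the estimator (20) is not claimed to be admissible.
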